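# Bounding Weight Perturbations with an Optimal Mean of Row and Column Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian bounds with correlated weights control the spectral norm of a Gaussian perturbation through its column and row variances, $\alpha$ and $\beta$. The noncommutative Khintchine inequality does so with the constant $2\max(\alpha,\beta)$. We show that, at the price of a dimension-free additive term, this constant can be replaced by an explicit function $M(\alpha,\beta)$ lying between the logarithmic mean and twice that mean. At every variance ratio, $M$ is exact in two senses. For $d\times d$ Gaussian noise whose covariance may adapt over time, the worst expected norm is $\sqrt{M\ln d}+O_{\alpha,\beta}(1)$. For a fixed covariance, $M$ is the optimal exponent in the tail of the expected singular value distribution.

As an application, we determine up to universal constants, in an explicit parameter range, the best norm bound obtainable from the three correlation statistics in the S²O analysis of Jin et al. The one-sided inequality used in that analysis fails by an unbounded factor, and we find the order of the coefficients that repair it.

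## 1. Introduction

Margin-based PAC-Bayesian bounds add random noise to the weights of a network and ask how much noise its output can tolerate [2, 3, 4]. In these proofs the tolerance is set by the spectral norm of the noise in each layer.

Jin, Yi, Huang, Schewe and Huang [1] allow the noise $U$ in an $h\times h$ layer to have a general correlation matrix $R$. Their adversarial generalization bound, which motivates the S²O training method, involves three statistics: $-\ln\det R$ and the spectral norms of $R'=\mathbb E\,U^\top U$ and $R''=\mathbb E\,UU^\top$. Its proof [1, App. B] uses the estimate

$$\|U\|\le c_1\|R'\|^{1/2}+c_2\|R''\|^{1/2},\tag{1}$$

in expectation and with constant probability. At fixed depth, $c_1$ is of order $\sqrt{\ln h}$ and $c_2$ is universal. In the usual noncommutative Khintchine inequality, the logarithm multiplies both terms [5, Eq. (1.1)]. So (1) raises a question: how much does one small variance help when the other is large?

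Our answer has three parts.

First, Sec. 3 gives an upper bound in which the two variances enter the logarithmic term through a single explicit function $M$.

Second, Sec. 4 shows that $M$ is optimal at every variance ratio, including its numerical value. One construction attains it for the spectral norm of adaptively generated noise. Another attains it for the singular value distribution of Gaussian matrices with a fixed covariance.

Third, Sec. 5 returns to correlation matrices. We find the worst expected norm compatible with the three statistics, up to constants and under mild restrictions on their ranges. In particular, (1) can fail by a factor of order $\sqrt{\ln h/\ln\ln h}$.

## 2. Preliminaries

**Basic Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The number of singular values of $X$ that are at least $s$ is $\#_X(s)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. The logarithmic mean is
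$$L(p,q)=\frac{p-q}{\ln p-\ln q},\qquad L(p,p)=p.$$

**Perturbations.** An *adapted perturbation of type $(\alpha,\beta)$*, where $\alpha,\beta>0$, is a real $d\times d$ matrix
$$X=\sum_i\int_0^1A_i(t)\,d\xi_i(t).$$
Here the $\xi_i$ are finitely many independent Brownian motions, and the predictable coefficients satisfy, at all times,
$$\sum_iA_i^\top A_i\preceq\alpha I,\qquad \sum_iA_iA_i^\top\preceq\beta I.$$
This describes noise that is injected gradually, with a covariance that may depend on the past.

Constant deterministic coefficients give exactly the centered Gaussian matrices with $\mathbb EX^\top X\preceq\alpha I$ and $\mathbb EXX^\top\preceq\beta I$. We call these *Gaussian of type $(\alpha,\beta)$*. Transposition exchanges $\alpha$ and $\beta$, and rectangular matrices can be padded with zeros. For Gaussian matrices, the standard bound [6, Thm. 4.1.1] is

$$\mathbb E\|X\|\le\sqrt{2\max(\alpha,\beta)\ln(2d)}.\tag{2}$$

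## 3. Perturbation Bound

We first define the function that replaces $2\max(\alpha,\beta)$.

**Definition 3.1.** For $u\ge0$, let
$$\phi(u)=\frac{\tanh u}{u}+\operatorname{sech}^2u,\qquad \tau(u)=\sqrt{\tanh^2u-u^2\operatorname{sech}^4u},$$
with $\phi(0)=2$. Set
$$M(\alpha,\beta)=\frac{\alpha+\beta}{2}\,\phi(u),\qquad\text{where }\ \tau(u)=\frac{|\alpha-\beta|}{\alpha+\beta}.$$

**Lemma 3.2.**

(a) $M$ is well defined, symmetric, homogeneous of degree one, concave, and nondecreasing in each variable.

(b) For $p,q>0$ and real $(x,y)\ne(0,0)$,
$$(x+y)^2L(p,q)\le M(x^2p+y^2q,\ x^2q+y^2p).\tag{3}$$
For all $\alpha>\beta$ there are $x>y>0$ and $p>q>0$ such that
$$x^2p+y^2q=\alpha,\quad x^2q+y^2p=\beta,\quad (x+y)^2L(p,q)=M(\alpha,\beta).\tag{4}$$

(c) For $\alpha\ge\beta$, writing $L=L(\alpha,\beta)$,
$$L\le M(\alpha,\beta)\le L+\frac{2\alpha\beta}{\alpha+\beta}\le 2L\le\frac{4\alpha}{\ln(e\alpha/\beta)}.$$

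**Proof 3.2.** Put $Q(\varphi,w)=2\varphi w\tanh w-\varphi^2w^2$. Then
$$Q(\phi(u),u)=\tau(u)^2,\qquad \partial_wQ=2\varphi w(\phi(w)-\varphi).$$
The function $\phi$ decreases strictly from $2$ to $0$. Hence $Q(\phi(u),\cdot)$ is maximized on $[0,\infty)$ at $u$.

(a) Differentiating the first identity gives $(\tau^2)'=-2u^2\operatorname{sech}^2u\cdot\phi'>0$ for $u>0$. So $\tau$ is an increasing bijection onto $[0,1)$, and
$$\frac{d\phi}{d\tau}=-\sqrt{\frac{\sinh^2u\cosh^2u-u^2}{u^4}}.$$
The radicand is a power series with nonnegative coefficients. Thus $\phi\circ\tau^{-1}$ is decreasing and concave, and its even extension is concave. The perspective of that extension is $M$, so $M$ is concave. A positive, concave, homogeneous function is superadditive, and hence nondecreasing.

(b) We may assume $x,y\ge0$. Put
$$w=\tfrac12\left|\ln\frac pq\right|,\qquad \eta=\frac{|x^2-y^2|}{x^2+y^2},\qquad \varphi=\Big(1+\sqrt{1-\eta^2}\Big)\frac{\tanh w}{w}.$$
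The arguments of $M$ in (3) have average $a=(x^2+y^2)(p+q)/2$. Their absolute difference divided by their sum is $\eta\tanh w$. The left side of (3) is $a\varphi$.

Choose $u$ with $\phi(u)=\varphi$. Then $(\eta\tanh w)^2=Q(\varphi,w)\le\tau(u)^2$. Since $\phi\circ\tau^{-1}$ decreases, (3) follows.

For (4), take $u$ from Def. 3.1, choose $p/q=e^{2u}$ and $2xy/(x^2+y^2)=2u/\sinh 2u$, and rescale. With these choices $w=u$ and $\varphi=\phi(u)$.

(c) The first inequality is (3) with $x=1$, $y=0$. For the second, define $w$ by $\tanh w=\tau(u)$. Then $w\le u$, so $\phi(u)\le\phi(w)$, which is the claim. The third holds because the harmonic mean is at most $L$. The last follows from $(1-e^{-v})/v\le2/(1+v)$ for $v>0$. ∎

**Theorem 3.3.** Let $X$ be an adapted perturbation of type $(\alpha,\beta)$, and write $M=M(\alpha,\beta)$. Let $D\ge1$ satisfy $\sum_i\|A_i(t)\|_F^2\le D\min(\alpha,\beta)$ at all times; $D=d$ always qualifies. Then
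$$\mathbb E\|X\|\le\sqrt\alpha+\sqrt\beta+\sqrt{M\ln(2D)},\tag{5}$$
and, for every $s\ge0$,
$$\mathbb E\,\#_X\big(\sqrt\alpha+\sqrt\beta+s\big)\le2D\,e^{-s^2/M}.\tag{6}$$

The proof is in Appendix A.

**Remark 1.** At $\alpha=\beta$ we have $M=2\alpha$, as in (2). At every other ratio $M$ is strictly smaller than $2\max(\alpha,\beta)$. For example, $M\approx1.20\alpha$ when $\alpha=2\beta$, and $M\approx0.48\alpha$ when $\alpha=10\beta$. As $\alpha/\beta\to\infty$, we have $M\sim\alpha/\ln(\alpha/\beta)$.

## 4. Constructions and Optimality

Both constructions realize the equality case (4). They arrange the singular values in levels whose multiplicities fall by a factor of about $p/q$ from one level to the next.

### 4.1. Adapted Covariance

**Theorem 4.1.** For all $\alpha,\beta>0$, the supremum over $d\times d$ adapted perturbations of type $(\alpha,\beta)$ satisfies
$$\sup_X\mathbb E\|X\|=\sqrt{M(\alpha,\beta)\ln d}+O_{\alpha,\beta}(1).$$

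The proof is in Appendix B. For $\alpha\ne\beta$, the extremal noise couples only neighboring levels. Each level is pushed up by the larger level below it more than it is pushed down by the smaller level above it. The resulting lower bound holds almost surely.

### 4.2. Fixed Covariance

Consider the complex polynomials of degree at most $k$ in $\zeta_1,\dots,\zeta_N$, with orthonormal basis $\zeta^\nu/\sqrt{\nu!}$. This is the truncated bosonic Fock space, of dimension $\binom{N+k}{k}$. Let $C_i$ multiply by $\zeta_i$ and discard terms of degree $k+1$. Define
$$Y=\sum_{i=1}^Nz_iC_i,$$
where the $z_i$ are independent standard complex Gaussians.

We regard complex matrices as real matrices of twice the size. This preserves products, adjoints and norms, and doubles the multiplicity of each singular value.

**Lemma 4.2.** We have $\mathbb EY^*Y\preceq(N+k)I$, $\mathbb EYY^*\preceq kI$ and $\mathbb EY^2=0$. Moreover, $Y$ is unitarily equivalent to $\|z\|C_1$, so $\|Y\|=\sqrt k\,\|z\|$.

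**Proof 4.2.** The adjoint of $C_i$ is $\partial/\partial\zeta_i$. On homogeneous polynomials of degree $j$, the operator $\sum_iC_iC_i^*$ equals $j$. The operator $\sum_iC_i^*C_i$ equals $N+j$ if $j<k$, and $0$ if $j=k$. Also $\mathbb Ez_iz_{i'}=0$. This proves the three moment statements.

The inner product is that of $L^2$ of the standard complex Gaussian measure. Unitary changes of variables therefore act unitarily, and they preserve degree. One of them maps $\sum_iz_i\zeta_i$ to $\|z\|\zeta_1$. Finally, $C_1$ is a direct sum of weighted shifts whose largest weight is $\sqrt k$. ∎

**Theorem 4.3.** Fix $\alpha,\beta>0$. Consider the numbers $M'>0$ for which some constant $C$ gives
$$\mathbb E\,\#_X(s)\le Cd\,e^{-s^2/M'}\tag{7}$$
for all $d$, all $s\ge0$, and all $d\times d$ Gaussian matrices of type $(\alpha,\beta)$. Their infimum is $M(\alpha,\beta)$.

The proof, in Appendix C, uses the matrix $xY+yY^*$.

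**Remark 2.** Thm. 4.3 concerns the expected number of large singular values. For the *largest* singular value, with fixed covariance and a fixed ratio $\alpha/\beta\ne1$, we do not determine the exact leading constant.

## 5. Consequences for Weight Correlation Matrices

### 5.1. The Best Bound from the Three Statistics

Let $U$ be a centered $h\times h$ Gaussian matrix whose entries have unit variance and correlation matrix $R$. Define $\mathcal E=\mathcal E(h,\alpha,\beta,\Delta)$ as the supremum of $\mathbb E\|U\|$ subject to
$$\|R'\|\le\alpha,\qquad\|R''\|\le\beta,\qquad-\ln\det R\le\Delta.\tag{8}$$
By transposition, $\mathcal E$ is symmetric in $\alpha$ and $\beta$. Both norms in (8) are always at least $h$, since $R'$ and $R''$ have trace $h^2$.

**Theorem 5.1.** Let $K=\min(\Delta,h^2)$ and suppose $2h\le\beta\le\alpha\le K$. Then
$$\mathcal E\asymp\sqrt{\alpha\,\frac{\ln(eK/\beta)}{\ln(e\alpha/\beta)}}.$$
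The ratio of the two sides tends to $1$ whenever $\alpha/\beta\to\infty$ and $\ln(K/\beta)/\ln(\alpha/\beta)\to\infty$.

The proof is in Appendix D. In [1] the determinant enters only through the KL divergence. Here it also acts as an effective dimension.

**Corollary 5.2.** Let $h\ge2$ and $c_1\ge c_2\ge1$, and put $r=c_1^2/c_2^2$.

(a) If (1) holds in expectation for every $R$, then $c_2^2\ln(er)\gtrsim\ln h$.

(b) If $c_2\ge4$ and $c_2^2\ln(er)\ge16\ln(2h)$, then (1) holds in expectation for every $R$.

(c) Suppose $c_1=O(\sqrt{\ln h})$ and $c_2=O(1)$ as $h\to\infty$. There are nonsingular $R$ for which, with probability tending to one, $\|U\|$ exceeds the right side of (1) by a factor $\Omega(\sqrt{\ln h/\ln\ln h})$.

**Proof 5.2.** (a) The claim is immediate if $r>h/2$. Otherwise take $\beta=2h$, $\alpha=2hr$ and $\Delta=h^2$. Applying (1) to transposes gives $\mathcal E\le c_1\sqrt\beta+c_2\sqrt\alpha=2c_2\sqrt\alpha$. Now use Thm. 5.1.

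(b) Let $S$ be the right side of (1). Then $U$ has type $(S^2/c_1^2,S^2/c_2^2)$. By (5) and Lem. 3.2(c),
$$\mathbb E\|U\|\le\frac{2S}{c_2}\left(1+\sqrt{\frac{\ln(2h)}{\ln(er)}}\right)\le S.$$

(c) Take $\beta=2h$, $\alpha=2h\ln^2h$ and $\Delta=h^2$, and transpose a nearly extremal matrix. Then $\mathbb E\|U\|\sim\sqrt{\alpha\ln h/(2\ln\ln h)}$, while the right side of (1) is $O(\sqrt\alpha)$.

Write $U=\sum_ig_iA_i$ with independent standard Gaussians $g_i$. For unit vectors $u,v$ we have $\sum_i(u^\top A_iv)^2\le\min(\alpha,\beta)$. Hence $\|U\|$ is $\sqrt\beta$-Lipschitz in $g$, and the Gaussian Poincaré inequality gives
$$\operatorname{Var}\|U\|\le\beta.\tag{9}$$
Chebyshev's inequality finishes the proof. ∎

In particular, keeping $c_2$ constant forces $c_1$ to be at least a positive power of the width.

### 5.2. Admissible Noise in ReLU Networks

Let $f_W$ be a bias-free ReLU network with $n\ge2$ layers of size $h\times h$ and $\|W_l\|\le1$. Let $\bar B$ bound the norms of the adversarial inputs, and let $0<\gamma\le\bar B$. The perturbation condition stated in [1, Sec. 3], taken over this input ball, is
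$$\mathbb P\Big(\max_{\|s\|\le\bar B}\|f_{W+\sigma U}(s)-f_W(s)\|<\gamma/4\Big)\ge\frac12.\tag{10}$$

**Corollary 5.3.** Let the $U_l$ be independent and satisfy (8), with parameters as in Thm. 5.1.

(a) Condition (10) holds whenever $\sigma\le\gamma/(24n\bar B\mathcal E)$.

(b) Fix $n$, and let $h\to\infty$ with $\mathcal E/\sqrt\beta\to\infty$. There are such networks and perturbations for which (10) eventually fails whenever $\sigma\ge\gamma/(\bar B\mathcal E)$ and $\sigma\sqrt h\to0$.

**Proof 5.3.** Layer $l$ turns an error $\delta$ into one of at most $(1+\sigma\|U_l\|)\delta+\sigma\|U_l\|\|s\|$. As in [2], induction gives
$$\|f_{W+\sigma U}(s)-f_W(s)\|\le\|s\|\Big(\prod_l(1+\sigma\|U_l\|)-1\Big).\tag{11}$$
By Markov's inequality, $\sum_l\|U_l\|<3n\mathcal E$ with probability at least $2/3$. Since $e^x-1\le2x$ on $[0,1]$, this proves (a).

For (b), take all $W_l=I$, a nearly extremal $U_1$, and independent entries in the other layers. By (9), with probability tending to one, $\|U_1\|=(1+o(1))\mathcal E$. The other norms are $O(\sqrt h)$ with probability tending to one. Applying (11) to the later layers gives, uniformly on the ball,
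$$f_{W+\sigma U}(s)=\operatorname{relu}(s+\sigma U_1s)+o(\sigma\bar B\mathcal E).$$
Let $s$ be a top right singular vector of $U_1$, scaled to length $\bar B$. Since $\operatorname{relu}(v)-\operatorname{relu}(-v)=v$, the output changes by at least $(\frac12-o(1))\sigma\bar B\mathcal E>\gamma/4$ at one of $\pm s$. ∎

**Remark 3.** With its other parameters fixed, [1] takes $\sigma$ of the order of the reciprocal of the right side of (1), summed over layers. Using the matrix of Cor. 5.2(c) as $U_1$ in the last proof shows that this choice violates (10).

This does not refute the final generalization inequality of [1]. Its right side is smallest at $R=I$, where it has the form of the spherical bound of [3]. What fails is the admissibility of the correlated posterior at the stated variance. Our results do not bear on the experiments of [1].

## 6. Related Work

**PAC-Bayesian bounds.** The perturbation approach is due to Neyshabur et al. [2], with adversarial versions by Farnia et al. [3] and Xiao et al. [4]. The statistics (8) come from [1]. Its extended version [7] states its bound with one coefficient for both norms; Cor. 5.2(c) concerns the conference version.

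**Matrix concentration.** The noncommutative Khintchine inequality is due to Lust-Piquard and Pisier [8], with optimal even-moment constants by Buchholz [9]. These results, the bound (2), and the matrix Freedman inequality [10] use the larger of the two variances. Effective dimensions such as $D$ appear in [11].

The closest earlier work we know is that of Haagerup and Thorbjørnsen [12]; see also [13]. For complex Gaussian sums, they keep the variances separate and bound each Wick pairing by a monomial in the two. Summing such monomials suggested the logarithmic mean to us, and offers another route to the order of magnitude in (5) for fixed covariance and $D=d$. It does not identify the constant $M$.

A different line of work removes the logarithm using further information, such as an alignment parameter or the norm of the full covariance matrix [5, 14, 15]. Recent treatments use Fock-space operators [16] or differential inequalities for the free entropy [17]. Our question is what the row and column variances, and the determinant, can certify without that information.

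**Techniques.** Trace exponentials and dilation are standard [6]. The repulsion in Appendix B is the mechanism of Dyson's Brownian motion [18]. Creation operators were used as extremal examples for Khintchine-type inequalities, in the fermionic case, by Haagerup and Musat [19].

## 7. Conclusion

The benefit of having one small variance is measured by $M(\alpha,\beta)$. This constant is exact for the spectral norm of adapted Gaussian noise and for the singular value tails of fixed Gaussian matrices. For weight correlation matrices in the range of Thm. 5.1, it gives the best order of perturbation bound available from the three S²O statistics. Whether fixed Gaussian matrices attain $M$ for the spectral norm at a fixed unequal ratio remains open.

## A. Proof of Thm. 3.3

By Lem. 3.2(a), $M$ has a supporting linear function at $(\alpha,\beta)$, with coefficients $\lambda,\mu\ge0$ and $\lambda\alpha+\mu\beta=M$. By (3), for all real $x,y$ and all $p,q>0$,
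$$(x+y)^2L(p,q)\le\lambda(x^2p+y^2q)+\mu(x^2q+y^2p).\tag{12}$$

Let $X_t$ be the integral up to time $t$, with a full singular value decomposition $X_t=\sum_js_ju_jv_j^\top$. For $\theta\ge0$, put
$$F(t,\theta)=D+\mathbb E\sum_j(\cosh\theta s_j-1),\qquad f(s)=\sinh\theta s,\qquad\nu=\frac{\sqrt\alpha+\sqrt\beta}{2}.$$
The coefficients are bounded, so the entries of $X_t$ are sub-Gaussian and all expectations below are finite.

**Itô's formula.** For a symmetric matrix $H$ with orthonormal eigenvectors $w_a$ and eigenvalues $\ell_a$, the second derivative of $\operatorname{tr}\psi(H)$ in a symmetric direction $Z$ is given by the Daleckii–Krein formula
$$\sum_{a,b}(w_a^\top Zw_b)^2\,\frac{\psi'(\ell_a)-\psi'(\ell_b)}{\ell_a-\ell_b}.$$
Here and below, quotients are extended by continuity.

Apply this to $\psi(s)=\frac12\cosh\theta s$ and $H=\begin{pmatrix}0&X_t\\X_t^\top&0\end{pmatrix}$. The eigenvectors of $H$ are $(u_j,\pm v_j)/\sqrt2$, with eigenvalues $\pm s_j$. Write $a_{ijk}=u_j^\top A_iv_k$. Itô's formula gives $\partial_tF=\frac\theta2\mathbb E(\Xi_1+\Xi_2)$ for almost every $t$, where
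$$\Xi_1=\sum_{i,j,k}\frac{(a_{ijk}+a_{ikj})^2}{4}\,\frac{f(s_j)-f(s_k)}{s_j-s_k},\qquad
\Xi_2=\sum_{i,j,k}\frac{(a_{ijk}-a_{ikj})^2}{4}\,\frac{f(s_j)+f(s_k)}{s_j+s_k}.$$
Define
$$c_k=\sum_{i,j}a_{ijk}^2\le\alpha,\qquad r_j=\sum_{i,k}a_{ijk}^2\le\beta.$$
Both sequences have sum at most $D\min(\alpha,\beta)$.

**The first term.** Its divided difference equals
$$\tfrac\theta2\big[L(e^{\theta s_j},e^{\theta s_k})+L(e^{-\theta s_j},e^{-\theta s_k})\big].$$
Use (12) with $x=a_{ijk}$, $y=a_{ikj}$, $p=e^{\pm\theta s_k}$ and $q=e^{\pm\theta s_j}$. Summing gives
$$\Xi_1\le\frac\theta2\sum_j(\lambda c_j+\mu r_j)\cosh\theta s_j.$$
Each weight $\lambda c_j+\mu r_j$ is at most $M$, and their sum is at most $MD$. Writing $\cosh=1+(\cosh-1)$, we obtain $\mathbb E\,\Xi_1\le\theta MF/2$.

**The second term.** Its quotient is at most $f(s_j)/s_j+f(s_k)/s_k$. By symmetry and the triangle inequality,
$$\Xi_2\le\sum_j\frac{(\sqrt{c_j}+\sqrt{r_j})^2}{2}\int_0^\theta\cosh(\theta's_j)\,d\theta'.$$
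Each weight here is at most $2\nu^2$. Their sum is at most $\sum_j(c_j+r_j)\le2\nu^2D$. Hence $\mathbb E\,\Xi_2\le2\nu^2\int_0^\theta F(t,\theta')\,d\theta'$.

**Comparison.** We have shown that
$$\partial_tF\le\frac{M\theta^2}{4}F+\nu^2\theta\int_0^\theta F(t,\theta')\,d\theta'.$$
Let $\bar F=D\exp\big(tM\theta^2/4+(1+t)\nu\theta\big)$. Since $\partial_\theta\bar F\ge\nu\bar F$, we have $\int_0^\theta\bar F\le\bar F/\nu$. So $\bar F$ satisfies the reverse differential inequality, and $\bar F\ge F$ at $t=0$.

For any $\Theta>0$, the function $\Psi(t)=\max_{0\le\theta\le\Theta}(F-\bar F)_+$ therefore satisfies $\Psi(t)\le(M/4+\nu^2)\Theta^2\int_0^t\Psi$. Grönwall's inequality gives $\Psi=0$. Thus
$$F(1,\theta)\le D\exp(M\theta^2/4+2\nu\theta).$$

Since $D\ge1$, Jensen's inequality gives $e^{\theta\mathbb E\|X\|}\le2F(1,\theta)$. Optimizing over $\theta$ proves (5).

For $b\ge2\nu$, the Itô isometry gives $\mathbb E\#_X(b)\le\mathbb E\|X\|_F^2/b^2\le D$. Consequently $F(1,\theta)\ge\cosh(\theta b)\,\mathbb E\#_X(b)$. Taking $b=2\nu+s$ and $\theta=2s/M$ proves (6). ∎

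## B. Proof of Thm. 4.1

The upper bound is (5). If $\alpha=\beta$, a diagonal matrix with independent entries of variance $\alpha$ gives the lower bound. By transposition, it remains to treat $\alpha>\beta$.

Take $x,y,p,q$ from (4), and put
$$\rho=p/q,\qquad c=(x+y)^2(p-q)=M\ln\rho.$$
In this appendix, $O(1)$ depends only on $\alpha$ and $\beta$.

**Levels.** Set $m_{k+1}=0$, $m_k=1$, and $m_j=\lceil\rho m_{j+1}\rceil$ for $0\le j<k$. Then $m_0\le\rho^{k+1}/(\rho-1)$. Choose the largest $k$ with $m_0\le d$, so that
$$k\ln\rho\ge\ln d-O(1).$$
We work in dimension $m_0$ and pad with zeros.

For $0\le j\le k$, level $j$ consists of $d_j=m_j-m_{j+1}\ge1$ coordinates. Let $\Sigma$ be diagonal, with entry $s_j=\sqrt{cj}$ on level $j$. Define
$$p_j=(p-q)\frac{m_j}{d_j},\qquad q_j=(p-q)\frac{m_{j+1}}{d_j}.$$
Since $m_{j+1}/m_j\le q/p$, we have
$$p_j\le p,\qquad q_j\le q,\qquad p_j-q_j=p-q.\tag{13}$$

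**Couplings.** Introduce an index $i$ for each pair of coordinates $a,b$, with $a$ on a level $j\ge1$ and $b$ on level $j-1$. Give this pair the weight $w=(p-q)m_j/(d_jd_{j-1})$, and set
$$\bar A_i=\sqrt w\,(x\,e_be_a^\top+y\,e_ae_b^\top).$$
A coordinate on level $j$ has total weight $p_j$ to the level below and $q_j$ to the level above. The first of these is absent when $j=0$.

Thus $\sum_i\bar A_i^\top\bar A_i$ and $\sum_i\bar A_i\bar A_i^\top$ are diagonal. Their entries on level $j$ are at most, respectively,
$$x^2p_j+y^2q_j\le\alpha,\qquad x^2q_j+y^2p_j\le\beta.\tag{14}$$

**Rotations.** For the same pair, let $J=e_be_a^\top-e_ae_b^\top$. Define the skew-symmetric matrices $\Omega_i=\omega J$ and $\Omega_i'=\omega'J$ by
$$\omega+\omega'=\frac{\sqrt w(x+y)}{s_j-s_{j-1}},\qquad\omega-\omega'=\frac{\sqrt w(x-y)}{s_j+s_{j-1}}.$$
A $2\times2$ computation gives $\Omega_i\Sigma-\Sigma\Omega_i'=\bar A_i$. It also shows that
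$$\Gamma_i=\tfrac12\Omega_i^2\Sigma+\tfrac12\Sigma(\Omega_i')^2-\Omega_i\Sigma\Omega_i'$$
is diagonal and supported on $a,b$, with entries
$$\mp\frac{w(x+y)^2}{4(s_j-s_{j-1})}-\frac{w(x-y)^2}{4(s_j+s_{j-1})}.$$
The upper sign belongs to $a$.

Let $\Gamma=\sum_i\Gamma_i$. We have $(s_j-s_{j-1})^{-1}=(s_j+s_{j-1})/c$ and $s_j-s_{j-1}\le\sqrt c\le s_j+s_{j-1}$. By (13), the entry of $\Gamma$ on level $j\ge1$ is therefore
$$-\frac{p_j(s_j+s_{j-1})-q_j(s_j+s_{j+1})}{4(p-q)}+O(1)=-\frac{s_j}{2}+O(1).$$
This includes $j=k$, where $q_k=0$. On level $0$ the entry is $O(1)$. Hence $\|\Gamma+\Sigma/2\|=O(1)$, uniformly in $k$.

**The process.** Put $\varepsilon=1/(k+1)$. On $[\varepsilon,1]$, solve the linear equation
$$dV_t=V_t\Big(t^{-1/2}\sum_i\Omega_i\,d\xi_i+\frac1{2t}\sum_i\Omega_i^2\,dt\Big),\qquad V_\varepsilon=I.$$
Define $V_t'$ in the same way from the $\Omega_i'$, using the same Brownian motions. By skew-symmetry and Itô's formula, both matrices stay orthogonal.

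For $Z_t=\sqrt t\,V_t\Sigma V_t'^\top$, the product rule gives
$$dZ_t=\sum_iV_t\bar A_iV_t'^\top\,d\xi_i+t^{-1/2}V_t(\Gamma+\Sigma/2)V_t'^\top\,dt.$$
Take $A_i(t)=V_t\bar A_iV_t'^\top$ for $t\ge\varepsilon$, and zero before. By (14), the resulting $X$ has type $(\alpha,\beta)$. Almost surely,
$$\|X\|\ge\|Z_1\|-\|Z_\varepsilon\|-2\|\Gamma+\Sigma/2\|=\sqrt{ck}-O(1)\ge\sqrt{M\ln d}-O(1).\qquad∎$$

## C. Proof of Thm. 4.3

By (6) and the trivial bound $\#_X\le d$, every $M'>M$ satisfies (7) for some $C$. Conversely, suppose (7) holds. If $\alpha=\beta$, a scalar Gaussian forces $M'\ge2\alpha=M$.

Otherwise assume $\alpha>\beta$, take $x,y,p,q$ from (4), and set
$$N=\lfloor k(p-q)/q\rfloor,\qquad X=\sqrt{q/k}\,(xY+yY^*).$$
By Lem. 4.2, the cross terms in $\mathbb EX^*X$ and $\mathbb EXX^*$ vanish, and $X$ has type $(\alpha,\beta)$. It is unitarily equivalent to $\sqrt{q/k}\,\|z\|(xC_1+yC_1^*)$.

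Fix $j\ge2$. Each normalized monomial $w$ in $\zeta_2,\dots,\zeta_N$ gives a chain
$$e_i=\zeta_1^iw/\sqrt{i!},\qquad0\le i\le k-\deg w.$$
These chains span mutually orthogonal subspaces, each invariant under $C_1$ and $C_1^*$. On a chain, $C_1e_{i-1}=\sqrt i\,e_i$.

If $\deg w\le k-j$, put $\ell=\lceil\sqrt j\rceil$ and $\psi=\ell^{-1/2}\sum_{i=j-\ell+1}^je_i$. Then
$$\langle\psi,C_1\psi\rangle=t_j:=\frac1\ell\sum_{i=j-\ell+2}^j\sqrt i,$$
and $t_j/\sqrt j\to1$ as $j\to\infty$. Each such chain contributes a singular value of $X$ that is at least $\sqrt{q/k}\,\|z\|(x+y)t_j$.

Now let $k\to\infty$ with $j$ fixed. Then $\sqrt{q/k}\,\|z\|\to\sqrt{p-q}$ in probability. The number of these chains divided by the dimension satisfies
$$\binom{N-1+k-j}{k-j}\Big/\binom{N+k}{k}\longrightarrow(1-q/p)(q/p)^j.$$
Applying (7) at $s=(1-1/j)(x+y)\sqrt{p-q}\,t_j$ yields
$$(1-q/p)(q/p)^j\le Ce^{-s^2/M'}.$$
Take logarithms, divide by $j$, and let $j\to\infty$. This gives $M'\ge(x+y)^2L(p,q)=M$. ∎

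## D. Proof of Thm. 5.1

Write $r=\alpha/\beta$ and $D=K/\beta$, so that $1\le r\le D\le h/2$. Let $G$ be an $h\times h$ matrix of independent standard Gaussians. We use the standard bound $\mathbb E\|G\|\le2\sqrt h$. We also use that adding an independent centered matrix cannot decrease an expected norm, by Jensen's inequality.

**Upper bound.** Since $\operatorname{tr}R=h^2$, the eigenvalues of $R$ satisfy
$$\sum_j(\lambda_j-1-\ln\lambda_j)=-\ln\det R\le\Delta.$$
Each summand is nonnegative, and is at least $\lambda_j/2$ when $\lambda_j>6$. Split $U=U_{\rm hi}+U_{\rm lo}$ into independent Gaussian parts, according to whether the eigenvalue exceeds $6$.

The part $U_{\rm hi}$ has type $(\alpha,\beta)$ and $\mathbb E\|U_{\rm hi}\|_F^2\le2K$. The covariance of $U_{\rm lo}$ is at most $6I$, so $\mathbb E\|U_{\rm lo}\|\le\sqrt6\,\mathbb E\|G\|$. By (5),
$$\mathbb E\|U\|\le5\sqrt h+2\sqrt\alpha+\sqrt{M(\alpha,\beta)\ln(4D)}.$$
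Lem. 3.2(c) now gives both the uniform and the asymptotic upper bound.

For the lower bound, we must turn a Gaussian matrix into one whose entries have unit variance.

**Lemma D.1.** Let $X$ be a $d\times d$ Gaussian matrix of type $(\alpha_0,\beta_0)$, with $2\le d\le h$. Put $T=\mathbb E\|X\|_F^2$ and $\ell=\lceil\ln d\rceil$, and suppose $240\ell^2T\le h^2$. Then some $h\times h$ centered Gaussian matrix $U$ with unit entry variances satisfies
$$\|R'\|\le\alpha_0+h,\quad\|R''\|\le\beta_0+h,\quad-\ln\det R\le2T,\quad\mathbb E\|U\|\ge\mathbb E\|X\|.$$

**Proof D.1.** A uniform unit vector $u\in\mathbb R^d$ has $\mathbb Eu_1^{2\ell}\le(2\ell/d)^\ell$. Diagonalization and Minkowski's inequality then give $\mathbb E\|Bu\|^{2\ell}\le(2\ell\|B\|_F^2/d)^\ell$ for any matrix $B$.

Write $X=\sum_ig_iA_i$. Applying this bound twice, to independent uniform vectors $u,v$, gives
$$\mathbb E\Big(\sum_i(u^\top A_iv)^2\Big)^\ell\le(4\ell^2T/d^2)^\ell.$$
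Sum over the $d^2\le e^{2\ell}$ entries of a two-sided Haar rotation of $X$. It follows that, for some fixed orthogonal $V,V'$, every entry of $VXV'$ has variance at most $30\ell^2T/d^2$.

Let $m=\lfloor h/d\rfloor$. Form $(VXV')\otimes(\mathbf 1_m\mathbf 1_m^\top/m)$ and pad it to size $h$. This preserves the type, the norm and $T$. The entry variances now satisfy $v_{ab}\le120\ell^2T/h^2\le1/2$.

Add independent centered Gaussian entries of variances $1-v_{ab}$ to obtain $U$. Each of the two variance norms grows by at most $h$. Moreover $R\succeq\operatorname{diag}(1-v_{ab})$, so $-\ln\det R\le2\sum_{a,b}v_{ab}=2T$. ∎

**Lower bound when $\ln D\ge C_0\ln(er)$.** Here $C_0$ is a sufficiently large universal constant. Set
$$b=\Big\lfloor\frac{4(\alpha-h)}{\beta}\Big\rfloor-1,\qquad k=\Big\lfloor\frac{\ln D-\sqrt{\ln D}}{\ln(4er)}\Big\rfloor,\qquad N=bk.$$
Then $r/2\le b\le4r-1$, $k\ge1$, and $k\gtrsim\ln(eD)/\ln(er)$.

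By Lem. 4.2, the matrix $X=\sqrt{\beta/(4k)}\,Y$ has type $(\alpha-h,\beta/4)$. Its real dimension and total variance satisfy
$$d=2\binom{N+k}{k}\le2(4er)^k\le2De^{-\sqrt{\ln D}},\qquad T\le\frac{d\beta}{4}\le\frac K2e^{-\sqrt{\ln D}}.$$
For large $C_0$, these bounds give $d\le D\le h$, $240\lceil\ln d\rceil^2T\le h^2$ and $2T\le\Delta$. Lem. D.1 therefore produces a matrix satisfying (8), and
$$\mathcal E\ge\frac{\sqrt\beta}{2}\,\mathbb E\|z\|\ge\frac{\sqrt\beta}{2}\,\frac{N}{\sqrt{N+1}}\gtrsim\sqrt{\alpha k}.$$
The second inequality is Hölder's, using $\mathbb E\|z\|^2=N$ and $\mathbb E\|z\|^4=N(N+1)$.

If $r\to\infty$ and $\ln D/\ln r\to\infty$, then $b\sim4r$ and $k\sim\ln D/\ln r$. The same estimate then gives $\mathcal E\ge(1-o(1))\sqrt{\alpha\ln D/\ln r}$.

**Lower bound in the remaining case.** It suffices to show $\mathcal E\gtrsim\sqrt\alpha$. Put $\varepsilon=\alpha/(2h^2)\le1/2$, and take
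$$U=\sqrt{1-\varepsilon}\,G+\sqrt\varepsilon\,g\mathbf 1_h^\top,$$
where $g$ is an independent standard Gaussian vector. The entries have unit variance, $R''=hI$, and $\|R'\|\le h+\varepsilon h^2\le\alpha$. Since $R\succeq(1-\varepsilon)I$, we also have $-\ln\det R\le2\varepsilon h^2=\alpha\le\Delta$. Finally,
$$\mathbb E\|U\|\ge\sqrt{\varepsilon h}\,\mathbb E\|g\|\gtrsim\sqrt\alpha.\qquad∎$$
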